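# STAIRCASING IS EXPONENTIALLY UNLIKELY FOR THE TOTAL VARIATION POSTERIOR EXPECTATION WITH INDEPENDENT DISCRETE NOISE AND GENERIC PARAMETERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The posterior expectation of the Total Variation model (TV-LSE) almost surely gives different values to neighbor pixels when the noisy image has a density. Digital images are quantized, so they never satisfy this assumption. In this paper, we remove it for almost every value of the two parameters of the method. For an arbitrary $n\times n$ image corrupted by any non-deterministic i.i.d. additive noise, even a binary one, the probability that two given neighbor pixels receive the same value is at most $e^{-cn^2}$, where $c>0$ depends only on the noise. The order $n^2$ is optimal whenever the noise has an atom. The bound also covers rounded Gaussian noise, and a single null set of parameters serves for all integer-valued data of all sizes. For non-constant two-level images and almost all parameters, we also show that flat $3\times3$ blocks never occur.

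## 1. INTRODUCTION

Since the work of Rudin, Osher and Fatemi [12], Total Variation (TV) minimization has been a standard way to remove noise without blurring edges. Its best known drawback is the *staircasing effect*: the result contains zones where neighbor pixels have exactly the same gray level. Nikolova [10] traced these zones to the non-smoothness of the regularizer, and showed that they persist on open sets of data.

Louchet and Moisan [7] replaced the minimizer by the mean of the posterior distribution, an estimate they named TV-LSE. Their Theorem 3 states that if the law of the noisy image is absolutely continuous, then two neighbor pixels almost surely receive different values. In [8] they proved that TV-LSE is a diffeomorphism, which gives the same conclusion for any two pixels. Posterior means are also proximal maps of smooth functions [6, 8], and Darbon and Langlois [4] used such a representation to obtain the absence of staircasing for general log-concave priors. A different estimator, based on iterated conditional expectations, is studied in [1, 9].

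For TV-LSE, these results say that the data producing a *tie* (two equal denoised values) form a Lebesgue-null set. But the integer-valued images also form a null set, and every digital image belongs to it. A quantized noisy image typically has ties at a positive proportion of its neighbor pairs, and the theorems above do not say whether TV-LSE removes them. The argument of [7], which varies the gray level of one pixel, cannot give a bound smaller than the mass of an atom, whereas an image has hundreds of thousands of pairs.

In this paper, we treat noisy images with independent pixels whose laws may have atoms. Consider a rectangle with sides $m\geq n$, and almost any value of the parameters $(\lambda,\sigma)$. We prove that two given neighbors are tied with probability at most $\rho^{m/2}$ if no atom has mass above $\rho$, and at most $(1-\eta)^{(n^2-1)/80}$ under a mild non-degeneracy condition measured by $\eta$. The first bound is attained for one-dimensional signals, and the exponent of the second has the optimal order on squares. Unlike [7, 8], we have to exclude a null set of parameters, and we do not know whether the bounds remain true on it.

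In Section 2, we show that an image which is tied for a non-negligible set of parameters must belong to a fixed linear subspace. Analyticity is used as in [7], but with respect to the parameters rather than the data. In Section 3, we study this subspace with a high-temperature expansion, a classical tool of statistical mechanics [5]. The key point is that the influence of a remote pixel has a leading coefficient of known sign, which grows geometrically along suitable segments. In Section 4, we deduce a result for noise-free images, and then the main theorem.

## 2. GAUSSIAN FORMULATION OF TV-LSE DENOISING

Let $\Omega=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$, with $m=\max(n_1,n_2)\geq2$ and $n=\min(n_1,n_2)$. The coordinates of a pixel $p$ are written $x(p)$ and $y(p)$, and $(e_1,e_2)$ is the canonical basis. Two pixels $k,k'$ are *neighbors* if $|k-k'|=1$. We use the discretization of [7],

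$$TV(u)=\sum_{p\in\Omega}|Du(p)|,\qquad Du(p)=\begin{pmatrix}u(p+e_1)-u(p)\\ u(p+e_2)-u(p)\end{pmatrix},$$

where the norm is Euclidean and a difference that leaves $\Omega$ counts as zero. For $\lambda,\sigma>0$, the TV-LSE estimate computed from an image $v$ is

$$\hat u_{LSE}=\frac{\int_{\mathbb R^\Omega}u\,e^{-E_\lambda(u)/2\sigma^2}\,du}{\int_{\mathbb R^\Omega}e^{-E_\lambda(u)/2\sigma^2}\,du},\qquad E_\lambda(u)=\|u-v\|^2+\lambda TV(u).\tag{1}$$

Here $\sigma$ is a parameter of the filter, and need not be related to the actual noise.

Fix two distinct pixels $k,k'$, and let $X$ be an image with i.i.d. standard Gaussian values. Put $b=\lambda/(2\sigma)$ and $t=1/\sigma$. The substitution $u=\sigma X$ in (1) shows that $\hat u_{LSE}(k)-\hat u_{LSE}(k')$ is a positive multiple of

$$F_v(b,t)=\mathbb E\left[(X(k)-X(k'))\,e^{t\langle X,v\rangle-b\,TV(X)}\right].$$

Since $TV$ grows at most linearly, $F_v$ extends to an entire function on $\mathbb C^2$. We have $F_v(b,0)=0$ by symmetry, and

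$$\partial_tF_v(b,0)=\sum_{d\geq0}L_d(v)\,b^d,\qquad L_d(v)=\sum_{j\in\Omega}\big(M_d(k,j)-M_d(k',j)\big)\,v(j),\tag{2}$$

where

$$M_d(p,q)=\frac{(-1)^d}{d!}\,\mathbb E\left[X(p)X(q)\,TV(X)^d\right].$$

The linear subspace

$$V_{k,k'}=\{v\in\mathbb R^\Omega:\ L_d(v)=0\text{ for all }d\geq0\}$$

does not depend on $(\lambda,\sigma)$. It contains the constant images, because $\sum_jX(j)$ is centered and independent of the family of differences $X(p)-X(q)$.

We call a Borel set $\mathcal N\subset(0,\infty)^2$ *thin* if, for all but countably many $\sigma$, the set $\{\lambda:(\lambda,\sigma)\in\mathcal N\}$ is at most countable. Thin sets are Lebesgue-null, and a countable union of thin sets is thin.

**Lemma 1** *If $v\notin V_{k,k'}$, then the set of $(\lambda,\sigma)$ for which $\hat u_{LSE}(k)=\hat u_{LSE}(k')$ is thin.*

*Proof* — The set is relatively closed, hence Borel. Write $F_v(b,t)=\sum_dg_d(t)b^d$, where each $g_d$ is entire and $g_d'(0)=L_d(v)$. By assumption some $g_d$ is not identically zero, so it has at most countably many zeros. If $1/\sigma$ is not one of them, then $\lambda\mapsto F_v(\lambda/(2\sigma),1/\sigma)$ is a nonzero entire function, and it has at most countably many zeros too. □

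It remains to show that $V_{k,k'}$ is small, in a sense that is meaningful for discrete data.

## 3. SERIES EXPANSION FOR TV-LSE DENOISING

### 3.1 Principle

The term $|DX(p)|$ only involves the values of $X$ on the *cell* $\{p,p+e_1,p+e_2\}\cap\Omega$. We say that two distinct pixels are *linked* if they lie in a common cell, that is, if their difference is $\pm e_1$, $\pm e_2$ or $\pm(e_1-e_2)$. Each link lies in exactly one cell, so two distinct cells share at most one pixel. The cell of a link has three pixels, except for the horizontal links of the last row ($y=n_2$) and the vertical links of the last column ($x=n_1$).

Let $\delta$ be the graph distance defined by the links. A step along a link changes each of $x$ and $x+y$ by at most 1, so that

$$\delta(p,q)\geq\varphi(q-p)\qquad\text{for }\varphi\in\{\pm x,\ \pm(x+y)\}.\tag{3}$$

Let $\gamma=(p_0,\dots,p_d)$ be a geodesic. Denote by $C_r$ the cell of the link $\{p_{r-1},p_r\}$, and by $T_r$ the corresponding term of $TV(X)$. Since $\gamma$ cannot be shortened, these cells form a chain:

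- $C_r$ contains no vertex of $\gamma$ other than $p_{r-1}$ and $p_r$;
- $C_r\cap C_{r+1}=\{p_r\}$;
- $C_r\cap C_{r'}=\emptyset$ for $r'\geq r+2$, as otherwise $\delta(p_{r-1},p_{r'})\leq2$.

We define the *weight* of $\gamma$ by

$$w(\gamma)=(-1)^d\,\mathbb E\left[X(p_0)\,T_1\cdots T_d\,X(p_d)\right].$$

In particular, $w(\gamma)=1$ when $d=0$.

**Lemma 2** *If $d<\delta(p,q)$, then $M_d(p,q)=0$. If $d=\delta(p,q)$, then $M_d(p,q)$ is the sum of the weights of the geodesics from $p$ to $q$.*

*Proof* — Expand $TV(X)^d$ as a sum over $d$-tuples of cells. For a given tuple, let $A$ consist of $p$ and of the pixels that can be reached from $p$ by links of these cells. Each cell of the tuple is contained in $A$ or disjoint from it. Changing the sign of $X$ on $A$ therefore preserves the $d$ factors, as well as the law of $X$. If $q\notin A$, it changes the sign of $X(p)X(q)$, so the tuple contributes zero.

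If $q\in A$, a shortest path from $p$ to $q$ within these cells uses each cell at most once, whence $\delta(p,q)\leq d$. In case of equality, the cells of the tuple are distinct and are those of a geodesic. By the chain structure, this geodesic is determined by its set of cells. Each geodesic thus corresponds to exactly $d!$ tuples. □

### 3.2 Sign control

The integrand defining $w(\gamma)$ changes sign. We shall rewrite $w(\gamma)$ as a sum of positive terms, in the spirit of Griffiths' first inequality (see [5]).

Consider one step of a geodesic. Let $Z_1$ and $Z_2$ be the values of $X$ at its initial and final pixels, and let $Z_3$ be the value at the third pixel of its cell, if there is one. The associated term $T$ has one of four types. The quadratic forms $Q$ in the last column will appear in the next proof.

| Type | Step | $T^2$ | $Q(\alpha,\beta)$ |
|---|---|---|---|
| $+$ | $e_1$ or $e_2$, three-pixel cell | $(Z_2-Z_1)^2+(Z_3-Z_1)^2$ | $\beta^2+(\alpha+\beta)^2$ |
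| $-$ | $-e_1$ or $-e_2$, three-pixel cell | $(Z_1-Z_2)^2+(Z_3-Z_2)^2$ | $\alpha^2+(\alpha+\beta)^2$ |
| $0$ | $\pm(e_1-e_2)$ | $(Z_1-Z_3)^2+(Z_2-Z_3)^2$ | $\alpha^2+\beta^2$ |
| $\partial$ | two-pixel cell | $(Z_1-Z_2)^2$ | |

For odd $l\geq1$, let $f_l=(-1)^{(l-1)/2}He_l/\sqrt{l!}$, where $He_l$ is the monic Hermite polynomial for the standard Gaussian measure. The $f_l$ form an orthonormal basis of the odd square-integrable functions for this measure. Moreover $f_1(z)=z$, and

$$\mathbb E\left[f_l(Z_1)e^{\mathrm i\alpha Z_1}\right]=\mathrm i\,\frac{\alpha^l}{\sqrt{l!}}\,e^{-\alpha^2/2}.\tag{4}$$

To each type $\tau$ we attach the infinite matrix

$$K^\tau_{l,l'}=-\mathbb E\left[f_l(Z_1)f_{l'}(Z_2)\,T\right],\qquad l,l'\text{ odd}.$$

**Lemma 3** *The four matrices have positive entries, and $K^+\geq\frac13K^0$ and $K^-\geq\frac13K^0$ entrywise. A geodesic with $d\geq1$ steps of types $\tau_1,\dots,\tau_d$ has weight*

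$$w(\gamma)=\left(K^{\tau_1}\cdots K^{\tau_d}\right)_{1,1}>0.\tag{5}$$

*Proof* — 1) For $z\in\mathbb R^2$, integration in polar coordinates gives

$$|z|=\frac1{2\pi}\int_{\mathbb R^2}\frac{1-\cos\langle\xi,z\rangle}{|\xi|^3}\,d\xi.$$

For the first three types, a linear change of variables with determinant $\pm1$ turns this into

$$T=\frac1{2\pi}\int_{\mathbb R^2}\frac{1-\cos\big(\alpha Z_1+\beta Z_2-(\alpha+\beta)Z_3\big)}{Q(\alpha,\beta)^{3/2}}\,d\alpha\,d\beta.$$

The integrand is nonnegative and $|f_l(Z_1)f_{l'}(Z_2)|\,T$ is integrable, so Fubini's theorem applies. With (4) and $\mathbb Ef_l(Z_1)=0$, we get

$$K^\tau_{l,l'}=-\frac1{2\pi\sqrt{l!\,l'!}}\int_{\mathbb R^2}\frac{\alpha^l\beta^{l'}e^{-\alpha^2-\beta^2-\alpha\beta}}{Q(\alpha,\beta)^{3/2}}\,d\alpha\,d\beta.$$

As $l$ and $l'$ are odd, folding the plane onto the first quadrant yields

$$K^\tau_{l,l'}=\frac1{\pi\sqrt{l!\,l'!}}\int_0^\infty\!\!\int_0^\infty\alpha^l\beta^{l'}e^{-\alpha^2-\beta^2}\left[\frac{e^{\alpha\beta}}{Q(\alpha,-\beta)^{3/2}}-\frac{e^{-\alpha\beta}}{Q(\alpha,\beta)^{3/2}}\right]d\alpha\,d\beta.$$

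For type $0$, the bracket equals $2\sinh(\alpha\beta)(\alpha^2+\beta^2)^{-3/2}$, which is positive. For types $\pm$ and $\alpha,\beta>0$, we have

$$Q(\alpha,-\beta)\leq Q(\alpha,\beta)\qquad\text{and}\qquad Q(\alpha,-\beta)\leq2(\alpha^2+\beta^2).$$

Their bracket is thus at least $2^{-3/2}$ times the bracket of type $0$, and $2^{-3/2}>1/3$.

2) For type $\partial$, we use $|z|=\frac1\pi\int_{\mathbb R}(1-\cos\alpha z)\alpha^{-2}d\alpha$ with $z=Z_1-Z_2$. The same computation gives

$$K^\partial_{l,l'}=\frac1{\pi\sqrt{l!\,l'!}}\int_{\mathbb R}\alpha^{l+l'-2}e^{-\alpha^2}\,d\alpha>0.$$

3) The third pixel of $C_r$ lies neither on $\gamma$ nor in another cell of the chain. Integrating out its value replaces $-T_r$ by $\kappa_r(X(p_{r-1}),X(p_r))$, where

$$\kappa_r(z_1,z_2)=-\mathbb E\left[T_r\mid Z_1=z_1,\ Z_2=z_2\right].$$

This kernel has at most linear growth, so it defines a Hilbert–Schmidt operator $\mathcal K_r$ on the Gaussian $L^2$ space, and $w(\gamma)=\langle f_1,\mathcal K_1\cdots\mathcal K_df_1\rangle$. Since $\kappa_r(-z_1,-z_2)=\kappa_r(z_1,z_2)$, the operator $\mathcal K_r$ preserves odd functions. Its matrix in the basis $(f_l)$ is $K^{\tau_r}$, which proves (5). □

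### 3.3 Free pixels

Let $\Delta(j)=\min(\delta(k,j),\delta(k',j))$. Together with (2), Lemmas 2 and 3 give the forms $L_d$ a triangular structure:

**(A)** If $\Delta(j)>d$, then $L_d(v)$ does not depend on $v(j)$.

**(B)** If $\Delta(j)=d$ and $\delta(k,j)\neq\delta(k',j)$, then the coefficient of $v(j)$ in $L_d(v)$ has modulus $M_d(p,j)>0$, where $p$ is whichever of $k,k'$ is closer to $j$.

We now construct large sets of pixels on which a modification of the gray levels drives an image out of $V_{k,k'}$. Their role is similar to that of the "free sites" of Bourgain and Kenig [3].

**Theorem 1** *Let $k,k'$ be distinct pixels.*

*(i) There is a set $J_1\subset\Omega$ with $|J_1|\geq m/4$ such that $V_{k,k'}$ contains no nonzero image supported in $J_1$. If $k,k'$ are neighbors, one can take $|J_1|\geq m/2$.*

*(ii) If $k,k'$ are neighbors, there is a set $J_2\subset\Omega$ with $|J_2|\geq(n^2-1)/80$ and the following property. For every $a>0$, no nonzero image supported in $J_2$, whose nonzero values have modulus in $[a,2a]$, belongs to $V_{k,k'}$.*

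*Proof* — Exchanging the two coordinates preserves $TV$, so we may transpose the domain when convenient.

1) To prove (i), assume that $n_1=m$ and that $k$ precedes $k'$ in the lexicographic order on $(x,y)$. Consider the three sets of pixels, indexed by an integer $d$,

$$\{k-de_1:\ 0\leq d<x(k)\},\qquad\{k'+de_1:\ 0\leq d\leq m-x(k')\},$$

$$\{k+de_1:\ 0\leq2d<x(k')-x(k)\}.$$

By (3), in each set the pixel of index $d$ is at distance $d$ from one of $k,k'$, and at distance more than $d$ from the other. For the latter claim, use $\varphi=\pm x$ if $x(k)<x(k')$, and $\varphi=\pm(x+y)$ if $x(k)=x(k')$.

The cardinalities $c_1,c_2,c_3$ of these sets satisfy $c_1+c_2+2c_3\geq m+1$, and $c_1+c_2\geq m$ if $k,k'$ are neighbors. The largest of the three, which we call $J_1$, therefore has the required size. Let $z\neq0$ be supported in $J_1$, and let $d$ be the smallest index at which it does not vanish. By (A) and (B), $L_d(z)\neq0$.

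2) To prove (ii), we may assume $n\geq2$ and $k'=k+e_1$. Put $R=\lfloor n/2\rfloor$. We choose a base pixel $p$, a horizontal step $h$, and a vertical orientation.

If $x(k)\geq R$, let $p=k$ and $h=-e_1$. Otherwise $x(k')+R-1\leq n_1-1$, and we let $p=k'$ and $h=e_1$. In both cases, the other pixel of the pair is $p-h$. If $y(k)\geq R$, we choose the orientation of decreasing $y$. Otherwise $y(k)+R-1\leq n_2-1$, and we choose that of increasing $y$.

The $R\times R$ block with corner $p$ that extends in these two directions lies in $\Omega$ and avoids the last column. It meets the last row only if $p$ belongs to that row, and the orientation is then that of decreasing $y$. We define a second step $s$ and a linear form $\varphi$ as follows.

| $h$ | Orientation of $y$ | $s$ | $\varphi$ | Type of $h$ outside the last row | Type of $s$ |
|---|---|---|---|---|---|
| $e_1$ | increasing | $e_2$ | $x+y$ | $+$ | $+$ |
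| $e_1$ | decreasing | $e_1-e_2$ | $x$ | $+$ | $0$ |
| $-e_1$ | decreasing | $-e_2$ | $-x-y$ | $-$ | $-$ |
| $-e_1$ | increasing | $e_2-e_1$ | $-x$ | $-$ | $0$ |

In each case $\varphi(h)=\varphi(s)=1$, and $\varphi\leq0$ on the four other steps. For $0\leq i\leq d<R$, let

$$j(d,i)=p+(d-i)s+ih.$$

Then $\delta(p,j(d,i))=d$, whereas $\delta(p-h,j(d,i))\geq d+1$ by (3). The geodesics from $p$ to $j(d,i)$ are exactly the arrangements of $i$ steps $h$ and $d-i$ steps $s$, all of which stay in the block. Write $\gamma_I$ for the one whose steps $h$ occupy the set of positions $I\subset\{1,\dots,d\}$. By (B) and Lemma 2, the coefficient of the pixel $j(d,i)$ in $L_d$ has modulus

$$W(d,i)=\sum_{|I|=i}w(\gamma_I)>0.$$

3) We show that $W(d,i)$ grows geometrically for small $i$. Let $|I|=i<d$, and let $r$ be the position of a step $s$ of $\gamma_I$ other than the first one. The paths $\gamma_I$ and $\gamma_{I\cup\{r\}}$ coincide up to and including their first step $s$, after which both avoid the last row. Their steps therefore have the same types, except possibly at position $r$, where type $0$ may be replaced by type $+$ or $-$. By Lemma 3,

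$$w(\gamma_{I\cup\{r\}})\geq\tfrac13\,w(\gamma_I).$$

There are $d-i-1$ choices of $r$ for each $I$, and each set of size $i+1$ is obtained at most $i+1$ times. Hence

$$(i+1)\,W(d,i+1)\geq\tfrac13(d-i-1)\,W(d,i),$$

and in particular

$$W(d,i+1)\geq3\,W(d,i)\qquad\text{whenever }10(i+1)\leq d.\tag{6}$$

4) Let $J_2=\{j(d,i):\ 0\leq d<R,\ 0\leq i\leq\lfloor d/10\rfloor\}$. These pixels are distinct, and $\lfloor d/10\rfloor+1\geq(d+1)/10$, so

$$|J_2|\geq\frac{R(R+1)}{20}\geq\frac{n^2-1}{80}.$$

Let $z$ be an image as in (ii). Take the smallest $d$, and then the largest $i$, such that $z(j(d,i))\neq0$. By (A) and (6),

$$|L_d(z)|\geq a\,W(d,i)-2a\sum_{r=1}^{i}3^{-r}\,W(d,i)=a\,3^{-i}\,W(d,i)>0.$$

Thus $z\notin V_{k,k'}$. □

## 4. PROPERTIES OF TV-LSE ON QUANTIZED IMAGES

### 4.1 Noise-free images

The positivity of the weights already has a consequence that involves no randomness.

**Theorem 2** *Let $v$ be a non-constant image and $k\in\Omega$. Among the pixels $j$ with $v(j)\neq v(k)$, suppose that those closest to $k$ for $\delta$ are all brighter than $k$, or all darker. Then there is a pixel $k'$ linked to $k$ such that $\hat u_{LSE}(k)\neq\hat u_{LSE}(k')$ for all $(\lambda,\sigma)$ outside a thin set.*

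*In particular, if $v$ takes exactly two values, then for all $(\lambda,\sigma)$ outside a thin set, $\hat u_{LSE}$ is constant on no $3\times3$ block.*

*Proof* — Let $z=v-v(k)$, and let $d\geq1$ be the distance from $k$ to the support of $z$. Let $k'$ be the second vertex of a geodesic realizing this distance. For $j$ in the support of $z$, we have $\delta(k,j)\geq d$, and also $\delta(k',j)\geq d-1$ with equality only if $\delta(k,j)=d$. Since $L_{d-1}$ vanishes on constants, Lemma 2 gives

$$L_{d-1}(v)=L_{d-1}(z)=-\sum_{j:\ \delta(k',j)=d-1}M_{d-1}(k',j)\,z(j).$$

By Lemma 3 and the assumption, this sum has a nonzero term and all its nonzero terms have the same sign. Hence $v\notin V_{k,k'}$, and Lemma 1 applies.

A two-level image satisfies the assumption at every pixel, and a $3\times3$ block contains all the pixels linked to its center. The last claim follows by taking a finite union of thin sets. □

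The exceptional parameters of Lemma 1 do occur, even for integer images. Suppose that $k$, $k'=k+e_1$ and $j=k+2e_1$ belong to $\Omega$. Then $L_0(\mathbf 1_j)=0$ and $L_1(\mathbf 1_j)<0$, so $\partial_tF_{\mathbf 1_j}(b_0,0)<0$ for some $b_0>0$. For a large integer $N$, the image $v=\mathbf 1_k+N\mathbf 1_j$ satisfies $\partial_tF_v(b_0,0)<0$ and $\partial_tF_v(0,0)=L_0(v)=1$. Hence $F_v(0,t)>0>F_v(b_0,t)$ for small $t>0$. For every large $\sigma$, some $\lambda$ thus produces a tie, although $v\notin V_{k,k'}$.

### 4.2 No staircasing effect with high probability

Let $u_0$ be a random image with independent pixel values, and let $0<\eta\leq1/2$. We say that $u_0$ is *$\eta$-spread* if there is $a>0$ such that the law of each $u_0(j)$ can be written

$$\eta\,\mathrm{Law}(Y_j^0)+\eta\,\mathrm{Law}(Y_j^1)+(1-2\eta)\,\nu_j,\qquad a\leq Y_j^1-Y_j^0\leq2a\ \text{ a.s.},\tag{7}$$

for some probability measure $\nu_j$ and some pair of random variables $(Y_j^0,Y_j^1)$. This is a form of the Bernoulli decompositions studied in [2]. In each of the following cases, it holds with an $\eta$ that depends neither on $\Omega$ nor on the clean image $u$.

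- *Additive i.i.d. noise whose law is not a Dirac mass.* Take two points $c<c'$ of the support of this law, and the intervals of radius $(c'-c)/6$ around them. Obtain $Y_j^0$ and $Y_j^1$ by conditioning the noise on these intervals. Then (7) holds with $a=2(c'-c)/3$ and $\eta$ equal to the smaller of the two masses.
- *Gaussian white noise of fixed variance, followed by rounding to the nearest integer.* Take $Y_j^0=\lfloor u(j)\rfloor$ and $Y_j^1=Y_j^0+1$. For $\eta$, take the probability that the noise lies in $[1/2,3/2]$.
- *Poisson noise with intensities in a fixed compact subset of $(0,\infty)$.* Take $Y_j^0=0$ and $Y_j^1=1$.

We can now state the main result.

**Theorem 3** *Let $u_0$ be a random image with independent pixel values, on a rectangle with sides $m\geq n$, and let $\hat u_{LSE}$ be computed from $u_0$. There is a Lebesgue-null set $\mathcal N\subset(0,\infty)^2$ such that the following holds for all $(\lambda,\sigma)\notin\mathcal N$.*

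*(i) If $\mathbb P(u_0(j)=c)\leq\rho\leq1$ for all $j\in\Omega$ and $c\in\mathbb R$, then*

$$\mathbb P\big(\hat u_{LSE}(k)=\hat u_{LSE}(k')\big)\leq\begin{cases}\rho^{m/2}&\text{for all neighbor pixels }k,k',\\ \rho^{m/4}&\text{for all distinct pixels }k,k'.\end{cases}$$

*(ii) If $u_0$ is $\eta$-spread, then for all neighbor pixels $k,k'$,*

$$\mathbb P\big(\hat u_{LSE}(k)=\hat u_{LSE}(k')\big)\leq(1-\eta)^{(n^2-1)/80}.$$

*If the gray levels of $u_0$ belong to a countable set $\Lambda$, then $\mathcal N$ can be taken to be a thin set that depends only on $\Lambda$, and not on $\Omega$ or on the law of $u_0$.*

*Proof* — 1) We first find $\mathcal N$ such that, outside it and for all distinct $k,k'$,

$$\mathbb P\big(\hat u_{LSE}(k)=\hat u_{LSE}(k')\big)\leq\mathbb P(u_0\in V_{k,k'}).\tag{8}$$

The triples $(v,\lambda,\sigma)$ with $v\notin V_{k,k'}$ that produce a tie between $k$ and $k'$ form a Borel set. By Lemma 1, its section at each $v$ is Lebesgue-null. By Fubini's theorem, its section at almost every $(\lambda,\sigma)$ is null for the law of $u_0$. As there are finitely many pairs, (8) follows.

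In the countable case, let $\mathcal N$ be the union of the thin sets of Lemma 1 over all rectangles $\Omega$, all pairs $k\neq k'$ and all $v\in\Lambda^\Omega\setminus V_{k,k'}$. This countable union is thin, and (8) holds outside it.

2) For (i), we use Odlyzko's conditioning argument [11]. Fix the values of $u_0$ outside the set $J_1$ of Theorem 1. At most one choice of the values on $J_1$ gives an image of $V_{k,k'}$, since the difference of two such images lies in $V_{k,k'}$ and is supported in $J_1$. By independence, this choice has probability at most $\rho^{|J_1|}$.

3) For (ii), we use (7) to realize $u_0$ as follows. At each pixel $j$, draw a Bernoulli variable $B_j$ with mean $2\eta$, a fair bit $\varepsilon_j$, a pair $(Y_j^0,Y_j^1)$, and a variable $Y_j'$ with law $\nu_j$, all these draws being independent. Set $u_0(j)=Y_j^{\varepsilon_j}$ if $B_j=1$, and $u_0(j)=Y_j'$ otherwise.

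Let $S=\{j\in J_2:B_j=1\}$. Condition on all the $B_j$, $Y_j^0$, $Y_j^1$ and $Y_j'$, and then on the bits $\varepsilon_j$ with $j\notin S$. The remaining bits are uniformly distributed on $\{0,1\}^S$. Two different assignments of these bits give two images whose difference is nonzero, is supported in $J_2$, and has nonzero values of modulus in $[a,2a]$. By Theorem 1, at most one assignment gives an image of $V_{k,k'}$. Therefore

$$\mathbb P(u_0\in V_{k,k'})\leq\mathbb E\,2^{-|S|}=(1-\eta)^{|J_2|},$$

and (8) completes the proof. □

These bounds are small enough to be summed over the whole image, which has fewer than $2|\Omega|$ neighbor pairs. For example, take any $512\times512$ image, add a Gaussian white noise with standard deviation 10, and round the result to integers. We can then take $\rho=1/25$. For parameters outside the thin set attached to $\mathbb Z$, the probability that $\hat u_{LSE}$ has even one pair of equal neighbors is below $10^{-351}$. The probability that its values are not all distinct is below $10^{-168}$.

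The uniform law on $\{0,\dots,255\}^\Omega$ is $1/2$-spread, as one sees by pairing each even level with the next one. For the same parameters, the proportion of all 8-bit $n\times n$ images that produce a pair of equal neighbors is thus at most $2n^2\,2^{-(n^2-1)/80}$.

Finally, we examine sharpness. If a constant $n\times n$ image is corrupted by an i.i.d. noise with an atom of mass $\rho>0$, then $u_0$ is constant with probability at least $\rho^{n^2}$. In that event $\hat u_{LSE}=u_0$ for all parameters, since the posterior is symmetric about $u_0$. Hence the probability zero obtained in [7] cannot hold for such a noise, and the order $n^2$ in (ii) is optimal.

For (i), let $n=1$, let $m$ be even, and let the pixel values be independent and uniform on $q$ levels, so that $\rho=1/q$. With probability $\rho^{m/2}$ the signal is invariant under reversal, and its two central pixels are then tied. The bound of (i) for neighbor pixels is therefore attained.
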